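# Tail probabilities of the Sharpe ratio for long-memory stochastic volatility models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho (2006) showed that the sample Sharpe ratio is asymptotically normal for linear processes driven by a stochastic volatility sequence of short or long memory. We determine how far into the tails this approximation holds with relative error tending to zero. For light-tailed noise it holds in both tails up to an explicit multiple of $\log n$ standard errors, and for Gaussian log-volatility that multiple is sharp. For ARMA filters, the probability of overestimating the ratio has a Cramér expansion over almost the whole moderate deviation range. Under long memory its normal zone is exactly $o(n^{(2\beta-1)/6})$. The main tool is a bound on cumulants of all orders for nonlinear functionals of a non-Gaussian linear process.

## 1. Introduction

Asset returns show little serial correlation, yet their squares remain correlated over very long lags. The long-memory stochastic volatility (LMSV) model of Breidt, Crato and de Lima [2] reproduces both features. Scaled to unit variance, it reads

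$$
r_t=v_t\varepsilon_t,\qquad v_t=\frac{e^{x_t}}{(Ee^{2x_0})^{1/2}},\qquad x_t=\sum_{i\ge0}a_iz_{t-i}. \tag{1.1}
$$

Here $\{\varepsilon_t\}$ and $\{z_t\}$ are independent iid sequences with mean zero and variance one, not necessarily Gaussian, and the $a_i$ are not all zero. We consider two regimes and attach an exponent $H$ to each:

$$
\begin{aligned}
&\text{short memory:}&&\textstyle\sum_i|a_i|<\infty,&&H=\tfrac12;\\
&\text{long memory:}&&a_i\sim C_ai^{-\beta},\quad C_a\ne0,\quad \tfrac12<\beta<1,&&H=\tfrac32-\beta .
\end{aligned}\tag{1.2}
$$

For returns obtained by passing $\{r_t\}$ through a summable filter, Ho [9] proved that the sample Sharpe ratio is asymptotically normal with errors of order $n^{H-1}$. The long-memory case rests on the expansion of Ho and Hsing [10]. Weak limits for related sums are known under leverage (Surgailis and Viano [17]) and heavy tails (Kulik and Soulier [11]). Cheng and Ho [6] gave Berry–Esseen bounds for nonlinear filters of linear processes.

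A very small $p$-value, however, requires a small *relative* error. Such results are available under long memory for linear statistics [1, 14]. For nonlinear functionals, Wu and Zhao [18] reach deviations of order $\sqrt{\log n}$. Chen, Shao, Wu and Xu [5] treat self-normalized sums under geometrically decaying dependence, and Mikosch and Rodionov [13] treat $m$-dependent subexponential variables. To our knowledge, none of this work gives the normal zones of the Sharpe ratio in model (1.1).

We find these zones, and the two tails turn out to be very different. Suppose that the volatility is Gaussian with long memory, the noise is light-tailed and the filter is ARMA. The normal approximation to the probability of underestimating a positive ratio then breaks down at

$$
\frac{3/2-\beta}{2\sqrt{\operatorname{var}x_0}}\,\log n
$$

standard errors. For overestimation it holds up to $o(n^{(2\beta-1)/6})$ standard errors and no further. A corrected approximation holds up to $n^{\beta-1/2-\delta}$ for every $\delta>0$. The results on overestimation do not need Gaussianity.

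Section 2 develops the estimates for the unfiltered sequence. Section 3 introduces the filter, and states and proves the theorem.

## 2. LMSV models: the unfiltered case

The sampling theory of the Sharpe ratio usually proceeds by linearization, as in Lo [12] and in [9]. We use an exact identity instead.

Let the returns be $\mu+\sigma Y_t$, where $EY_t=0$ and $EY_t^2=1$, and let $r_f$ be the risk-free rate. The ratio and its estimator are

$$
\theta=\frac{\mu-r_f}{\sigma},\qquad
\hat\theta=\frac{\theta+U}{\{n^{-1}\sum_{t=1}^n(Y_t-U)^2\}^{1/2}},\qquad U=\frac1n\sum_{t=1}^nY_t,
$$

with $0/0=0$. As in [9], $\theta\neq0$. Changing the signs of $\theta$ and $\varepsilon_t$ if necessary, we take $\theta>0$. For $w>0$, the event $\{|\hat\theta|>w\}$ equals $\{S>0\}$, where

$$
S=n\theta^2+2\theta\sum_{t=1}^nY_t-w^2\sum_{t=1}^nY_t^2+(1+w^2)nU^2. \tag{2.1}
$$

When $Y_t=r_t$, this statistic is built from the *basic sums* $\sum_{t\in I}r_t$ and $\sum_{t\in I}r_tr_{t-l}$. Here $l\in\mathbb Z$, and $I$ always denotes an interval of at most $n$ integers.

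We assume throughout that, for some $K,h_0>0$,

$$
Ee^{hx_0}\le e^{Kh^2}\quad(h>0),\qquad Ee^{h_0|z_0|}<\infty,\qquad E\varepsilon_0^4<\infty. \tag{2.2}
$$

The first condition is (3.3) of [9]. It implies the second if the $a_i$ take both signs. The third is used in the proof in [9]. We call the noise *light-tailed* if

$$
\|\varepsilon_0\|_q=e^{o(q)}\qquad(q\to\infty). \tag{2.3}
$$

This covers Gaussian, exponential and stretched exponential tails.

The letters $c,C$ denote positive constants independent of $n$, and $n$ is taken large. Put

$$
\Gamma=n^{2H-1},\qquad \gamma(k)=Ex_0x_k,\qquad \bar a_i=|a_i|+1_{\{i=0\}},\qquad \bar\gamma(k)=\sum_i\bar a_i\bar a_{i+k},
$$

with $a_i=0$ for $i<0$. By (1.2), every set $A$ of at most $n$ integers satisfies

$$
\sum_{i\in A}\bar a_i\le C\Gamma^{1/2},\qquad \sum_{k\in A}\bar\gamma(k)\le C\Gamma. \tag{2.4}
$$

Let $\psi(h)=\log Ee^{hz_0}\ge0$. By (2.2), $\psi(h)\le Ch^2$ on each half-line from $0$ that contains a nonzero $a_i$, and $\psi$ is smooth in a neighbourhood of these half-lines.

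We first bound joint cumulants, denoted by $\kappa$. A *hypertree* on a finite set is a family of subsets $e$, called edges, with $|e|\ge2$, whose vertex–edge incidence graph is a tree. The following lemma is in the spirit of the tree-graph bounds of statistical mechanics (Brydges and Kennedy [4]; see also Féray [8]).

**Lemma 1.** *Let $Z_s$ be independent, and let $F_i=\prod_sf_{i,s}(Z_s)$, $1\le i\le k$, be almost surely convergent products of complex factors. Suppose that*

$$
|f_{i,s}|\le1,\qquad |f_{i,s}(Z_s)-1|\le\alpha_i(s)G_s,\qquad EG_s^q\le q!D^q\quad(q\ge1),
$$

*with nonrandom $\alpha_i(s)\ge0$. Then*

$$
|\kappa(F_1,\dots,F_k)|\le\sum_{\mathcal T}\prod_{e\in\mathcal T}\Big\{|e|!\,(2D)^{|e|}\sum_s\prod_{i\in e}\alpha_i(s)\Big\},
$$

*where $\mathcal T$ runs over the hypertrees on $\{1,\dots,k\}$.*

*Proof.* By bounded convergence we may suppose that $s$ takes finitely many values $1,2,\dots$. Let $\kappa_s(A)$ be the joint cumulant of the partial products $\prod_{s'\le s}f_{i,s'}$, $i\in A$. Thus $\kappa_0(A)$ is one for singletons and zero otherwise.

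Put $f_B=\prod_{i\in B}f_{i,s}(Z_s)$. Given $Z_s$, the cumulant of the partial products indexed by $B$ is $f_B\kappa_{s-1}(B)$. The law of total cumulance [3] gives

$$
\kappa_s(A)=\sum_{\pi}\kappa(f_B:B\in\pi)\prod_{B\in\pi}\kappa_{s-1}(B), \tag{2.5}
$$

where $\pi$ runs over the partitions of $A$.

For the one-block partition, $|Ef_A|\le1$. If $\pi$ has $q\ge2$ blocks, we may replace each $f_B$ by $f_B-1$, whose modulus is at most $G_s\sum_{i\in B}\alpha_i(s)$. The sum of $|\pi'|!\prod_{B'\in\pi'}|B'|!$ over the partitions $\pi'$ of $q$ points is $q!2^{q-1}$. Hence the moment formula for cumulants yields

$$
|\kappa(f_B:B\in\pi)|\le q!(2D)^q\prod_{B\in\pi}\sum_{i\in B}\alpha_i(s). \tag{2.6}
$$

Give an edge $e$ with label $s'$ the weight $|e|!(2D)^{|e|}\prod_{i\in e}\alpha_i(s')$, and multiply weights over edges. Let $T_s(A)$ be the total weight of hypertrees on $A$ with edge labels in $\{1,\dots,s\}$. We show by induction that $|\kappa_s(A)|\le T_s(A)$.

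In (2.5), the one-block term is at most $T_{s-1}(A)$, the weight of the hypertrees with no label $s$. By (2.6), the other terms are bounded by a sum over a partition $\pi$, a hypertree with labels below $s$ on each block, and an edge labelled $s$ containing one vertex from each block. This lists exactly once each hypertree having a single edge labelled $s$. The total is at most $T_s(A)$. $\square$

The basic sums need not have exponential moments, so we damp them analytically. Let $M=n^\eta$ with $0<\eta\le(1-H)/48$. Let $m\ge2$ be a large fixed integer, chosen after $\eta$; constants may depend on both. Define

$$
g(x)=\frac{e^x}{1+e^{mx}},\qquad g_1(x)=\frac{e^{mx}}{1+e^{mx}},\qquad
\tilde v_t=Mg\Big(\log\frac{v_t}M\Big)=\frac{v_t}{1+(v_t/M)^m}.
$$

Let $\tilde\varepsilon_t$ be $\varepsilon_t1_{\{|\varepsilon_t|\le M\}}$, standardized to mean zero and variance one. Put $\tilde r_t=\tilde v_t\tilde\varepsilon_t$. Then $|\tilde\varepsilon_t|\le2M$ and $|\tilde r_t|\le2M^2$.

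Call $t$ *exceptional* if $v_t>M^{1/2}$ or $|\varepsilon_t|>M$. The nonnegative variable

$$
J_t=2g_1\big(\log(v_t/M^{1/2})\big)+1_{\{|\varepsilon_t|>M\}}
$$

is at least one at exceptional times. For fixed $q$ we have $\|v_t-\tilde v_t\|_q=O(M^{-m})$. Under (2.3) we also have

$$
\|r_t-\tilde r_t\|_q+\|J_t\|_q=O(M^{-m/2}),\qquad |r_t-\tilde r_t|\le n^{-1}\ \text{ for nonexceptional }t. \tag{2.7}
$$

**Lemma 2.** *Let each of $X_1,\dots,X_k$ be a sum over an interval $I$ of $\tilde r_t$, of $\tilde r_t\tilde r_{t-l}$, or of $J_t$. Uniformly in $k\ge2$ and in the individual intervals and lags,*

$$
|\kappa(X_1,\dots,X_k)|\le k!\,(CM^4)^k\,n\Gamma^{k-1}.
$$

*Proof.* The functions $g$ and $g_1'$ are analytic and decay exponentially in the strip $|\operatorname{Im}x|\le\pi/(2m)$. Their Fourier transforms are therefore $O(e^{-c|\omega|})$. Thus $\tilde r_t\tilde r_{t-l}$ is an integral of

$$
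e^{i\omega x_t+i\omega'x_{t-l}}\,\frac{\tilde\varepsilon_t}{2M}\,\frac{\tilde\varepsilon_{t-l}}{2M}
$$

against a density bounded by $CM^4e^{-c|\omega|-c|\omega'|}$. The integrand has the form required in Lemma 1, with $Z_s=(z_s,\varepsilon_s)$, $G_s=1+|z_s|$ and

$$
\alpha(s)=(2+|\omega|+|\omega'|)(\bar a_{t-s}+\bar a_{t-l-s}).
$$

At a vertex of degree $d\ge1$, integration over the frequencies gives a factor of at most $M^4d!C^d$. The same holds for $\tilde r_t$ and for the indicator in $J_t$.

For the other term of $J_t$, first replace $g_1(x)$ by $g_1(x)-g_1(x-L)$. Its Fourier transform is integrable and bounded by $Ce^{-c|\omega|}/|\omega|$, uniformly in $L$. Taking $\alpha(s)=|\omega|\bar a_{t-s}$ gives the same factor, because $d\ge1$. Then let $L\to\infty$.

Fix a hypertree, root it at vertex 1, and sum over the time indices from the leaves towards the root. By (2.4), an edge $e$ contributes at most

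$$
C\Gamma\,(C\Gamma^{1/2})^{|e|-2}\le(C\Gamma)^{|e|-1}.
$$

The root contributes $n$. Since $\sum_e(|e|-1)=k-1$ and $\sum_e|e|=\sum_id_i\le2k-2$, we obtain

$$
|\kappa(X_1,\dots,X_k)|\le(CM^4)^kn\Gamma^{k-1}\sum_{\mathcal T}\prod_e|e|!\prod_id_i!.
$$

Up to a factor $C^k$, the last product counts the ways of ordering the children of every node of the rooted incidence tree. There are at most $16^k$ rooted plane trees with at most $2k-2$ edges, and at most $k!$ ways to place the vertex labels. The sum is therefore at most $k!C^k$. $\square$

The next lemma measures what damping removes.

**Lemma 3.** *Assume (2.3). Uniformly in $I$ and in $c\log n\le q\le C\log n$,*

$$
\Big\|\sum_{t\in I}|r_t-\tilde r_t|\Big\|_q\le n^{o(1)}e^{Kq}.
$$

*Proof.* Let $N$ be the number of exceptional times in $I$, and let $r^*=\max_{t\in I}|r_t|$. By (2.7) and $|\tilde r_t|\le2|r_t|+1$, the sum is at most $1+N(3r^*+1)$. Moreover,

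$$
\|r^*\|_q\le n^{1/q}\|r_0\|_q\le n^{o(1)}e^{Kq}.
$$

If $|A|=k$, then (2.4) and the bound on $\psi$ give $\log E\exp(h\sum_{t\in A}x_t)\le Ch^2k^{2H}$ for $h>0$. Since $v_t>M^{1/2}$ implies $x_t>(\eta/2)\log n$,

$$
P(N\ge k)\le nP(|\varepsilon_0|>n^\eta)+n^k\exp(-ck^{2-2H}\log^2n),
$$

with $c$ independent of $k$. By (2.3), for any $B$ we can choose a fixed $k$ making the right side at most $\exp(-B\log^2n)$. Finally,

$$
\|N(3r^*+1)\|_q\le k\|3r^*+1\|_q+n\|3r^*+1\|_{2q}\,P(N\ge k)^{1/(2q)},
$$

and the last term tends to zero when $B$ is large. $\square$

Exact zones also require the second and third cumulants without any loss of powers of $M$. With $\mathrm B$ the beta function, put

$$
\chi=2H^2\Big\{\frac1{4H-1}+\mathrm B(2H,2H)\Big\}.
$$

This is $\int_0^1f^2/(\int_0^1f)^2$ for $f(t)=t^{2H-1}+(1-t)^{2H-1}$. Since $1\le f\le2$, we have $1\le\chi\le5/4$.

**Lemma 4.** *Uniformly in $t$, in intervals $I,I'$, and in products $V$ of at most four of the $v_s$,*

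$$
\sum_{s\in I}|\operatorname{cov}(V,v_s^2)|\le C\Gamma,\qquad
\sum_{s\in I,\,s'\in I'}|\kappa(v_t^2,v_s^2,v_{s'}^2)|\le C\Gamma^2. \tag{2.8}
$$

*For $Q_n=\sum_{t=1}^nv_t^2$, the sequence $n^{-2H}\operatorname{var}Q_n$ has a positive limit. Under long memory,*

$$
\operatorname{var}Q_n\sim\frac{4C_a^2\,\mathrm B(1-\beta,2\beta-1)}{(1-\beta)(3-2\beta)}\,n^{2H},\qquad
\kappa_3(Q_n)\sim\frac{3\chi(\operatorname{var}Q_n)^2}{n}.
$$

*Proof.* The logarithm of $E(Vv_s^2)/EV$ is a sum of second mixed differences of $\psi$. It is bounded in modulus by $C\sum_t\bar\gamma(t-s)$, where $t$ runs over the indices of $V$. With (2.4), this gives the first bound.

Write $R(k)=\operatorname{cov}(v_0^2,v_k^2)$ and $R_{ij}=R(t_i-t_j)$. The logarithm of $E(v_{t_1}^2v_{t_2}^2v_{t_3}^2)/\prod_{i<j}(1+R_{ij})$ is a sum of third mixed differences of $\psi$. Hence

$$
\begin{aligned}
\kappa(v_{t_1}^2,v_{t_2}^2,v_{t_3}^2)={}&R_{12}R_{13}+R_{12}R_{23}+R_{13}R_{23}\\
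&+R_{12}R_{13}R_{23}+O\Big(\sum_s|a_{t_1-s}a_{t_2-s}a_{t_3-s}|\Big).
\end{aligned}\tag{2.9}
$$

Summed over $t_2,t_3$, the last term is $O(\Gamma^{3/2})$ and the others are $O(\Gamma^2)$. This gives the second bound.

Under long memory, Taylor's formula gives $\log(1+R(k))=4\gamma(k)+O(k^{-\beta})$. Therefore

$$
R(k)\sim4C_a^2\,\mathrm B(1-\beta,2\beta-1)\,k^{1-2\beta},
$$

which gives the variance. Since $\sum_{|k|<n}R(k)^2=o(\Gamma)$, the second line of (2.9) contributes $o(n\Gamma^2)$ to $\kappa_3(Q_n)$. The first line contributes $3\sum_{t=1}^n\{\sum_{s=1}^nR(t-s)\}^2$. The inner sum is a constant times $\Gamma\{f(t/n)+o(1)\}$, uniformly in $t$, and the formula for $\kappa_3$ follows.

Under short memory, $n^{-1}\operatorname{var}Q_n\to\sum_kR(k)$. To see that the limit is positive, put $\varphi_i=e^{2a_iz_0-\psi(2a_i)}-1\in L^2$. Then $\sum_i\|\varphi_i\|_2<\infty$ and

$$
R(k)=\prod_i(1+\langle\varphi_i,\varphi_{i+k}\rangle)-1 .
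$$

The terms of each degree in this product form a covariance function, that of the corresponding Hoeffding component of $v_t^2$. Their sum over $k$ is thus nonnegative. Keeping degrees one and two,

$$
\sum_kR(k)\ge\Big\|\sum_i\varphi_i\Big\|_2^2+\sum_{l\ge1}\Big\|\sum_i\varphi_i\otimes\varphi_{i+l}\Big\|_2^2 .
$$

If the last sum vanishes, taking traces gives $\sum_i\langle\varphi_i,\varphi_{i+l}\rangle=0$ for all $l\ge1$. The first term then equals $\sum_i\|\varphi_i\|_2^2>0$. $\square$

## 3. Linear filters of LMSV models

Now let

$$
Y_t=\sum_{j\ge0}b_jr_{t-j},\qquad \sum_j|b_j|<\infty,\qquad\sum_jb_j^2=1. \tag{3.1}
$$

The filter is *ARMA* if its generating function is rational with no pole in the closed unit disc. This includes $Y_t=r_t$. Define the usual standard error and the standardized estimation error by

$$
T=\sum_{t=1}^n\Big(Y_t-\frac\theta2Y_t^2\Big),\qquad \tau_n=\frac{\sqrt{\operatorname{var}T}}n,\qquad W_n=\frac{\hat\theta-\theta}{\tau_n}.
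$$

Let $\bar\Phi=1-\Phi$ be the standard normal tail. The *Cramér coefficients* $\lambda_k$ of a standardized variable are defined by writing the formal Legendre transform of its cumulant generating series as $u^2/2-\sum_{k\ge3}\lambda_ku^k$. Each $\lambda_k$ is a universal polynomial in $\kappa_3,\dots,\kappa_k$, and $\lambda_3=\kappa_3/6$.

**Theorem.** *Consider model (3.1) under (2.2), with short or long memory. Then $n^{1-H}\tau_n$ has a positive limit and $W_n\xrightarrow{d}N(0,1)$. Moreover, the following hold.*

(i) *Suppose that $E|\varepsilon_0|^{2p}<\infty$, where $p\ge2$, and let $0<A<pH-1$. Uniformly in $0\le u\le\sqrt{2A\log n}$,*

$$
\frac{P(W_n>u)}{\bar\Phi(u)}\to1,\qquad \frac{P(W_n<-u)}{\bar\Phi(u)}\to1. \tag{3.2}
$$

*In the remaining parts, assume (2.3).*

(ii) *For every $A<H/\sqrt{8K}$, (3.2) holds uniformly in $0\le u\le A\log n$. Also, $\sup_u|P(W_n\le u)-\Phi(u)|\le n^{H-1+o(1)}$.*

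(iii) *Let $z_0$ be Gaussian and $K=\gamma(0)/2$. If $u\to\infty$ and $\limsup\tau_nu<\theta$, then*

$$
-\log P(W_n<-u)\sim\min\Big\{\frac{u^2}2,\ \frac{\log^2(n\tau_nu)}{16K}\Big\}. \tag{3.3}
$$

*In particular, the second ratio in (3.2) tends to infinity at $u=A\log n$ for every $A>H/\sqrt{8K}$.*

(iv) *Let the filter be ARMA, let $0<\delta<1-H$, and put $k_0=1+\lceil4/\delta\rceil$. Take $w=\theta+\tau_nu$ in (2.1). Let $\xi=-ES/\sqrt{\operatorname{var}S}$, and let $\lambda_k$ be the Cramér coefficients of the standardized $S$. Uniformly in $0\le u\le n^{1-H-\delta}$,*

$$
P(W_n>u)=\bar\Phi(\xi)\exp\Big(\sum_{k=3}^{k_0}\lambda_k\xi^k\Big)\{1+O(n^{-\delta/2})\}. \tag{3.4}
$$

*The first ratio in (3.2) tends to one uniformly for $0\le u=o(n^{(1-H)/3})$. Under long memory this zone is exact: for $0\le u=O(n^{(2\beta-1)/6})$,*

$$
\frac{P(W_n>u)}{\bar\Phi(u)}=\exp\Big\{\Big(\frac32-\chi\Big)\frac{\tau_nu^3}{\theta}+o(1)\Big\},\qquad \frac32-\chi\ge\frac14. \tag{3.5}
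$$

(v) *Part (iv) fails for general summable filters. If $z_0$ is Gaussian, the memory is long and $b_j=b_0(1+j)^{-2}$, then $P(\hat\theta>w)\ge\exp(-C\log^2n)$ for every fixed $w$.*

The opening assertion is the conclusion of Ho's theorem, here without the condition $E\varepsilon_0^3=0$. (The factor $n^{\beta-3/2}$ printed in (3.5) of [9] should be $n^{\beta-1/2}$, as in (2.3) there.) Under long memory, part (i) strengthens it with no more than a fourth moment of the noise.

A condition close to (2.3) is unavoidable in (ii). Conditionally on $|\varepsilon_1|>n$, we have $\hat\theta=O_p(n^{-1/2})$. Any two-sided normal zone of length $A\log n$ therefore forces $P(|\varepsilon_0|>n)\le e^{-c\log^2n}$, and hence $\|\varepsilon_0\|_q\le e^{Cq}$.

The competition in (3.3) between a Gaussian fluctuation and one large observation is familiar for subexponential sums; see [13]. The idea in (iv) that large observations do little to increase a self-normalized statistic is familiar from Shao [16]. Note that (3.3) is only logarithmic, and that (3.4) covers estimation errors up to order $n^{-\delta}$ but not errors of fixed size.

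We use the following classical result; see Saulis and Statulevičius [15, Lemma 2.3] or the survey [7]. The range $-1\le u<0$ follows by applying it to $-X$.

**Lemma 5.** *There are absolute constants $c,C$ with the following property. Let $X$ be standardized, with $|\kappa_k(X)|\le k!\Delta^{2-k}$ for all $k\ge3$, where $\Delta\ge C$. Then $|\lambda_k|\le(C/\Delta)^{k-2}$. With $L(u)=\sum_{k\ge3}\lambda_ku^k$,*

$$
P(X>u)=\bar\Phi(u)e^{L(u)}\{1+O((2+u)/\Delta)\},\qquad -1\le u\le c\Delta .
$$

*For $0\le u\le c\Delta$, the saddle point $h\in[0,2u]$ satisfies $Ee^{h(X-u)}=e^{-u^2/2+L(u)}$.*

*Proof of Theorem.* We begin with estimates common to all parts. They are uniform for $w$ in compact subsets of $(0,\infty)$.

Insert (3.1) in (2.1), and group the terms of $nU^2=n^{-1}\sum_{t,t'}Y_tY_{t'}$ according to $t-t'$. This shows that $S-n\theta^2$ is a *bounded combination* of basic sums, meaning that the absolute values of its coefficients have sum $O(1)$.

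Write $S=S^v+S^\varepsilon$, where $S^v=E(S\mid\{z_t\})$. Explicitly,

$$
S^v=n\theta^2-w^2\sum_jb_j^2\sum_{t=1}^nv_{t-j}^2+\frac{1+w^2}n\sum_s\Big(\sum_{t=1}^nb_{t-s}\Big)^2v_s^2. \tag{3.6}
$$

The coefficients in the last term have sum $O(1)$. The orthogonal part $S^\varepsilon$ is a bounded combination of sums $\sum_{t\in I}V_t\nu_t$. Here $V_t$ is a product of one or two volatilities, and $\nu_t$ is $\varepsilon_t$, $\varepsilon_t^2-1$, or $\varepsilon_t\varepsilon_{t-l}$ with $l\ge1$. These are sums of stationary martingale differences, with variance $O(n)$. The statistic $T$ splits in the same way.

A fixed shift changes any of these sums by $O(1)$ in $L^2$. Lemma 4 and dominated convergence thus show that $\operatorname{var}S\asymp n^{2H}$ and that $n^{1-H}\tau_n$ has a positive limit. Under long memory they also give

$$
\operatorname{var}S\sim w^4\operatorname{var}Q_n,\qquad \tau_n\sim\frac{\theta\sqrt{\operatorname{var}Q_n}}{2n},\qquad
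\rho_n:=\frac{\operatorname{cov}(T,\sum_tY_t^2)}{\operatorname{var}T}\to-\frac2\theta. \tag{3.7}
$$

In both regimes $\rho_n$ is bounded.

Burkholder's inequality gives

$$
\|U\|_q\le Cqn^{-1/2}\|r_0\|_q\qquad(q\ge2). \tag{3.8}
$$

Hence $S=n\theta^2+2\theta T-(w^2-\theta^2)\sum_tY_t^2+O(1)$ in $L^2$. For $w=\theta+\tau_nu$ with $\tau_nu\to0$, expanding the mean and variance yields

$$
\xi=u+\Big(\frac1{2\theta}+\rho_n\Big)\tau_nu^2+O\big(\tau_n^2|u|^3+\tau_n(1+|u|)\big). \tag{3.9}
$$

Here we used $(n\tau_n)^{-1}=O(\tau_n)$.

Let $\tilde Y_t,\tilde U,\tilde S$ be formed from $\tilde r_t$, and let $J=\sum_{-n<t\le n}J_t$. If $0\le B\le CM^4$, Lemma 2 and multilinearity give

$$
|\kappa_k(\tilde S+BJ)|\le k!(CM^8)^kn\Gamma^{k-1}.
$$

Since $k\le3(k-2)$ for $k\ge3$, Lemma 5 applies to the standardized $\pm(\tilde S+BJ)$ with

$$
\Delta=cn^{1-H}M^{-24}, \tag{3.10}
$$

provided that the variance has order $n^{2H}$.

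Suppose that $\|S-\tilde S\|_2\le n^{H-\delta}$ for some $\delta>0$. Take $w=\theta\pm\tau_nu$ with $0\le u\le\log^2n$. Applying Lemma 5 to $\tilde S$ at the levels $\pm n^{H-\delta}$, and using (3.9), gives

$$
P(\pm W_n>u)=\bar\Phi(u)\{1+o(1)\}+O\big(P(|S-\tilde S|>n^{H-\delta})+P(U\le-\theta)\big) \tag{3.11}
$$

uniformly in $u$.

(i) Let $S'$ be formed from $v_t\tilde\varepsilon_t$. For large $m$, $S'-\tilde S$ is bounded in every $L^q$.

The difference $S-S'$ is a bounded combination of sums $\sum_{t\in I}V_t\nu_t$, where now $\nu_t$ is $\varepsilon_t-\tilde\varepsilon_t$ or $\varepsilon_t\varepsilon_{t-l}-\tilde\varepsilon_t\tilde\varepsilon_{t-l}$, $l\ge0$. These variables are centred. When $l\ge1$, splitting $I$ by the parity of $\lfloor t/l\rfloor$ makes them independent within each class. Rosenthal's inequality, applied conditionally on the volatilities, gives

$$
\Big\|\sum_{t\in I}V_t\nu_t\Big\|_q\le C_q\big(n^{1/2}\|\nu_0\|_2+n^{1/q}\|\nu_0\|_q\big). \tag{3.12}
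$$

The same holds for centred functions of $\nu_t$.

Since $\|\nu_0\|_2\le C\|\varepsilon_0-\tilde\varepsilon_0\|_4\to0$, we have $\|S-\tilde S\|_2=o(n^H)$. Lemma 5, (3.8) and (3.9) now prove $W_n\xrightarrow{d}N(0,1)$.

If $pH>1$, then $p>2$ or $H>1/2$. In either case $n^{1/2}\|\nu_0\|_2=O(n^{H-3\delta})$ for small $\delta$. Choose $\delta$ also so that $p(H-2\delta)>1+A$. Split $\nu_t$ according to whether $|\nu_t|\le n^{H-2\delta}$, and centre both parts.

By (3.12), the bounded parts contribute $O(n^{H-2\delta+1/q})$ in $L^q$, for any fixed $q$. The other parts have variance $O(n^{-(p-2)/p})$, and so contribute $O(n^{1/p})$ in $L^p$. Taking $q$ large,

$$
P(|S-\tilde S|>n^{H-\delta})=O(n^{1-p(H-\delta)}).
$$

Also $P(U\le-\theta)=O(n^{-p})$ by (3.8). In the stated range $\bar\Phi(u)\ge n^{-A-o(1)}$, so (3.11) proves (i).

(ii) From now on, (2.7) allows us to take $\|S-\tilde S\|_2\le n^{-1}$. With $d_t=|r_t-\tilde r_t|$,

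$$
|r_tr_s-\tilde r_t\tilde r_s|\le d_td_s+2M^2(d_t+d_s).
$$

Let $n^{1/4}\le y\le n^2$ and $q=(\log y)/(8K)$. Then $M^2\le e^{3Kq}$, so Lemma 3 gives $\|S-\tilde S\|_q\le n^{o(1)}e^{4Kq}$. Use Markov's inequality with this $q$, and then with $q=(\log n)/(4K)$ in (3.8). We obtain

$$
P(|S-\tilde S|>y)\le e^{-(1+o(1))\log^2y/(16K)},\qquad
P(U\le-\theta)\le e^{-(1+o(1))\log^2n/(16K)}. \tag{3.13}
$$

Choose $\delta<1/4$ with $A<(H-\delta)/\sqrt{8K}$. The remainder in (3.11) is then $o(\bar\Phi(A\log n))$, which proves the first claim.

For the second, repeat the derivation of (3.11) with the levels $\pm1$. For $|u|\le\log n$, the absolute error is $O(\Delta^{-1}\log^3n)$. Monotonicity covers the remaining $u$, and $\eta$ is arbitrarily small.

(iii) Put $w=\theta-\tau_nu$ and $y=n\tau_nu$. If $u\le\log^2n$, then $\log y\sim H\log n$. The upper bound on the probability follows from (3.11) and (3.13) on letting $\delta\downarrow0$.

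If $u>\log^2n$, then $E\tilde S\ge\theta y-O(1)$, and Lemma 5 gives $P(\tilde S\le\theta y/2)\le e^{-c\log^4n}$. The upper bound again follows from (3.13), used at the level $\theta y/2$.

For the lower bound, (ii) covers the case in which $u^2/2$ is at most a fixed fraction, less than one, of $\log^2y/(16K)$. It is thus enough to prove

$$
P(S<0)\ge e^{-(1+o(1))\log^2y/(16K)}. \tag{3.14}
$$

Let $\varrho(k)=\gamma(k)/\gamma(0)$ and $\varrho_*=\sup_{k\ne0}|\varrho(k)|<1$. Shift each $z_s$ by $\zeta a_{1-s}/\gamma(0)$, where $\zeta=(\frac12+\delta)\log y$. This multiplies $r_t$ by $e^{\zeta\varrho(t-1)}$. By the Cameron–Martin formula, an event whose probability after the shift is bounded away from zero has original probability at least $\exp\{-\zeta^2/(4K)-O(\zeta)\}$.

Adding a vector $e=(e_1,\dots,e_n)$ to $(Y_1,\dots,Y_n)$ changes $S$ by

$$
2\sum_t\{\theta+(1+w^2)U-w^2Y_t\}e_t+\frac{1+w^2}n\Big(\sum_te_t\Big)^2-w^2\sum_te_t^2. \tag{3.15}
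$$

For the shift, $e_t=\sum_sb_{t-s}r_s(e^{\zeta\varrho(s-1)}-1)$. Only finitely many $|\varrho(k)|$ exceed a given $\delta'>0$. Hence (2.4) yields, for $q=1,2$,

$$
\sum_{k\in I\setminus\{0\}}|e^{\zeta\varrho(k)}-1|^q\le Ce^{q\varrho_*\zeta}+C\zeta\Gamma e^{q\delta'\zeta}.
$$

Since $\Gamma=O(y)$, we can choose $\delta'$ so that $\zeta^2\Gamma e^{2\delta'\zeta}=o(e^{2\zeta})$.

The case $q=1$, together with $\Gamma\le n$, shows that the first two terms of (3.15) are $o_p(e^{2\zeta})$. The case $q=2$ shows that the indices $s\ne1$ contribute $o_p(e^\zeta)$ to the Euclidean norm of $e$. The index $s=1$ contributes a vector of norm $(1+o(1))|r_1|e^\zeta$.

As $S=O_p(y)$, the shifted statistic is $-\{w^2r_1^2+o_p(1)\}e^{2\zeta}$. It is negative with probability bounded away from zero. Letting $\delta\downarrow0$ proves (3.14).

(iv) Take $\eta=\delta/48$, so that $(1+u)/\Delta=O(n^{-\delta/2})$. Let $\Psi$ denote the main term in (3.4). We first claim that, for large $m$,

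$$
P(\tilde S+BJ>y)=\Psi\{1+O(n^{-\delta/2})\}\qquad(0\le B\le CM^4,\ |y|\le CM^4). \tag{3.16}
$$

By (2.7), we can choose $m$ so that the first $k_0$ cumulants of $\tilde S+BJ$ and $S$ differ by less than any prescribed power of $n^{-1}$. The standardized threshold is then $\xi+O(M^4n^{-H})$. This displacement changes $\log\Psi$ by $O((1+u)M^4n^{-H})=O(n^{-\delta/2})$. The terms of the Cramér series beyond $k_0$ total $O(n\cdot n^{-\delta(k_0-1)/2})=O(n^{-1})$. Thus Lemma 5 proves (3.16).

The probability that damping matters may be far larger than $\Psi$. We therefore remove the damping by a pathwise inequality in one direction and a change of measure in the other.

*Upper bound.* Let $N\le J$ be the number of exceptional times in $[1,n]$. Let $\mathcal E$ consist of those times and all $s\le0$. Put

$$
e_t=\sum_{s\in\mathcal E}b_{t-s}(r_s-\tilde r_s),\qquad1\le t\le n.
$$

By (2.7), $Y_t-e_t=\tilde Y_t+O(n^{-1})$.

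An ARMA filter has a representation $b_j=\mathbf p'F^j\mathbf q$, where $F$ is a $d\times d$ matrix of spectral radius less than one. Cut $[1,n]$ just before each exceptional time. On each of the at most $N+1$ pieces, $e$ is an initial segment of a sequence $(\mathbf p'F^j\mathbf x)_{j\ge0}$.

These sequences form a finite-dimensional subspace of $\ell^1$. By the Cayley–Hamilton theorem, each is determined by its first $d$ entries. On every piece, therefore, the $\ell^1$ norm of $e$ is at most a fixed constant times its $\ell^2$ norm; for pieces shorter than $d$ this is the Cauchy–Schwarz inequality. Consequently,

$$
\sum_t|e_t|\le C(N+1)^{1/2}|e|_2 .
$$

Apply (3.15) at the vector $(Y_t-e_t)$, whose entries are $O(M^2)$. If $N+1\le c_0n$ with $c_0$ small, then

$$
S\le\tilde S+CM^2+CM^2(N+1)^{1/2}|e|_2-\tfrac12w^2|e|_2^2\le\tilde S+CM^4(N+1).
$$

If $N+1>c_0n$, the last expression is positive for large $C$, because $\tilde S\ge-C'nM^4$. In either case,

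$$
\{W_n>u\}\subset\{\tilde S+CM^4(J+1)>0\}.
$$

Now (3.16) gives the upper bound in (3.4).

*Lower bound.* The $b_j$ decay exponentially. By Markov's inequality, outside an event of probability $O(e^{-cn})$ the times $s\le-n$ contribute at most $n^{-1}$ to each $|Y_t-\tilde Y_t|$, $1\le t\le n$. If also $J<1$, then $|S-\tilde S|\le CM^2$ and $|U-\tilde U|\le C/n$. Hence

$$
\begin{aligned}
P(W_n>u)\ge{}&P(\tilde S>CM^2)-P(\tilde S>CM^2,\ J\ge1)\\
&-P(\tilde U<-\theta/2)-O(e^{-cn}).
\end{aligned}\tag{3.17}
$$

By Lemma 2, $\log Ee^{-hn\tilde U}\le CM^8h^2n\Gamma$ for $0\le h\le c/(M^4\Gamma)$. Taking $h=c/(M^8\Gamma)$ with $c$ small gives

$$
P(\tilde U<-\theta/2)\le\exp(-cn^{2-2H}M^{-8}).
$$

Since $\Psi\ge\exp(-Cn^{2-2H-2\delta})$, the second line of (3.17) is $O(\Psi/n)$.

Let $X$ be the standardized $\tilde S$. Let $\xi'$ be the positive part of the standardized threshold $CM^2$, and let $h$ be its saddle point. By Lemma 5 and (3.16),

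$$
P(\tilde S>CM^2,\ J\ge1)\le E\{Je^{h(X-\xi')}\}\le C(1+u)\Psi\,\frac{E(Je^{hX})}{Ee^{hX}}.
$$

The last quotient is real analytic in $h$, with expansion

$$
\sum_{k\ge0}\frac{h^k}{k!}\,\kappa(J,\underbrace{X,\dots,X}_{k}).
$$

By Lemma 2, the $k$th term is at most $C(k+1)nM^4(Cn^{-\delta/2})^k$ in modulus. The series therefore converges to the quotient, and the terms beyond some index depending only on $\delta$ total $O(n^{-2})$.

By Hölder's inequality and (2.7), the finitely many earlier terms are also $O(n^{-2})$ when $m$ is large. Thus $P(\tilde S>CM^2,J\ge1)=O(\Psi/n)$. Together with (3.16) and (3.17), this proves (3.4).

*The normal zone.* Since $E(S^\varepsilon\mid\{z_t\})=0$,

$$
\kappa_3(S)=\kappa_3(S^v)+3\operatorname{cov}\big((S^\varepsilon)^2,S^v\big)+E(S^\varepsilon)^3 .
$$

Consider two or three of the sums $\sum_{t\in I}V_t\nu_t$ making up $S^\varepsilon$. A product of their $\nu$'s has mean zero unless each factor shares a time index with another. This leaves $O(n)$ pairs or triples. Hence the last term is $O(n)$ and, by (2.8), the middle term is $O(n\Gamma)$.

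The coefficients of $v_s^2$ in (3.6) differ from $-w^21_{[1,n]}(s)$ by $o(n)$ in $\ell^1$. Using (2.8) again,

$$
\kappa_3(S)=-w^6\kappa_3(Q_n)+o(n\Gamma^2)+O(n\Gamma).
$$

Thus $\lambda_3=O(\tau_n)$ in both regimes. Under long memory, Lemma 4 and (3.7) give $\lambda_3\sim-\chi\tau_n/\theta$.

Let $u=O(\tau_n^{-1/3})$ and take $\delta$ small. The terms with $k\ge4$ in (3.4) total $O((1+u)^4/\Delta^2)+o(1)=o(1)$. By (3.9),

$$
\log\frac{P(W_n>u)}{\bar\Phi(u)}=\Big\{\lambda_3-\Big(\frac1{2\theta}+\rho_n\Big)\tau_n\Big\}u^3+o(1).
$$

This tends to zero when $\tau_nu^3\to0$. Under long memory $\rho_n\to-2/\theta$, and we obtain (3.5).

(v) Use the shift from (iii), centred at $s=-n^2$ and with $\zeta=5\log n$. The index $s$ adds $b_0nr_s\{1+O(n^{-1})\}$ to each $Y_t$, $1\le t\le n$.

The changes due to the other indices are orthogonal, and $|\varrho(k)|\le1/\zeta$ for $|k|\ge(\log n)^C$. Their total therefore has second moment at most

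$$
C+C(\log n)^Cn^{-8}e^{2\varrho_*\zeta}=o(n^2).
$$

After the shift, the sample mean is $b_0nr_s+o_p(n)$ and the sample standard deviation is $o_p(n)$. Thus $\hat\theta>w$ with probability bounded away from zero. The Cameron–Martin bound gives $P(\hat\theta>w)\ge\exp(-C\log^2n)$. $\square$
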